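# Minimax Theorems with Continuous Replies for Nonconvex Utilities under Cone-Convexities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous cone-convex-concave payoffs on compact convex strategy sets, with values in $\mathbb R^n$, evaluated by a continuous increasing utility. For $n=2$ we prove that the minimax equality over continuous replies holds for every such utility, with no convexity assumption on it. For arbitrary $n$ and a smooth utility without critical points, we prove that the equality holds in every game if and only if no level set of the utility is saddle-shaped at any point. For all these utilities the value is determined by the values of the linear scalarizations, and it is the utility of a weak cone saddle point. Versions are given for convex-like payoffs without linear structure and for cone-convex set-valued mappings whose linear scalarizations satisfy the minimax equality.

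## 1. Introduction

The minimax theorems of Fan [1] and Sion [2] assign to a scalar game a number that both players can guarantee. An analogue for vector payoffs has been sought since Blackwell [3] and Shapley [4]. For repeated games, Vieille [5] showed that every set is weakly approachable or weakly excludable. In a single play, however, the order of the moves matters even for convex targets [6]. Nieuwenhuis [7], Ferro [8], and Tanaka [9] obtained cone saddle points and one-sided relations between minimax and maximin sets. Set-valued versions were studied in [10, 11] and by Lin, Ansari, and Lai [12], whose cone-convexities and scalarization functions are our starting point. Hamel and Löhne [13] point out what is missing: cone saddle points give no worst-case guarantee, and the worst-case problems of the two players have no common value.

We obtain a common value by letting each player move second, on the condition that the reply is continuous. For a payoff $f:X\times Y\to\mathbb R^n$ and a continuous increasing function $\varphi$, the equality in question is

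$$\inf_{\sigma\in C(Y,X)}\ \max_{y\in Y}\varphi\big(f(\sigma(y),y)\big)=\sup_{\tau\in C(X,Y)}\ \min_{x\in X}\varphi\big(f(x,\tau(x))\big).\tag{1.1}$$

Let $X,Y$ be compact and convex, and let $f$ be continuous, cone-convex in $x$, and cone-concave in $y$. We prove that (1.1) always holds when $n=2$ (Theorem 4.5). For arbitrary $n$ and smooth $\varphi$ without critical points, (1.1) holds for all such $f$ exactly when the Hessian of $\varphi$ is semidefinite on every tangent space of its level sets (Theorem 4.9). The sign may change from point to point. The main step is Theorem 4.2: with two criteria, one player secures the value by minimizing a suitable *convex* Gerstewitz function and the other by maximizing a *concave* one, however nonconvex $\varphi$ may be.

Section 2 collects definitions and quoted results. Section 3 derives two working hypotheses from the usual cone-convexities. Section 4 contains the minimax theorems and examples, and Section 5 treats saddle points.

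## 2. Preliminaries

Let $Z=\mathbb R^n$ with $n\ge2$, let $C\subset Z$ be a closed convex pointed cone, and fix $e\in\operatorname{int}C$. We write $z\le z'$ for $z'-z\in C$. The dual cone $C^*$ has the compact convex base
$$\Lambda=\{\xi\in C^*:\xi(e)=1\}.$$
The sets $X,Y$ are nonempty compact Hausdorff spaces. When they are called convex, they lie in Hausdorff topological vector spaces. The mapping $F:X\times Y\rightrightarrows Z$ has nonempty compact values and is continuous in the Hausdorff metric. The same is then true of
$$F(X,y)=\bigcup_{x\in X}F(x,y),\qquad F(x,Y)=\bigcup_{y\in Y}F(x,y).$$
A single-valued $F$ is written $f$.

**Definition 2.1** (see [8, 12]). Let $z\in A\subset Z$. Then $z\in\operatorname{Min}A$ if $A\cap(z-C)=\{z\}$, and $z\in\operatorname{Min}_wA$ if $A\cap(z-\operatorname{int}C)=\emptyset$. The sets $\operatorname{Max}A$ and $\operatorname{Max}_wA$ are defined with $-C$ in place of $C$.

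**Definition 2.2.** We use the following terms.

(a) A *utility* is a continuous $\varphi:Z\to\mathbb R$ such that $z\le z'$ implies $\varphi(z)\le\varphi(z')$.

(b) A *Gerstewitz function* (see [14]) is a utility $\rho$ with $\rho(z+te)=\rho(z)+t$ for all $z,t$.

(c) A *lower set* is a closed set $S$ with $\emptyset\ne S\ne Z$ and $S-C\subset S$.

For a lower set $S$, the formula $\rho_S(z)=\min\{t:z-te\in S\}$ defines a Gerstewitz function with $S=\{\rho_S\le0\}$. It is convex if $S$ is convex, and concave if $Z\setminus S$ is convex.

Throughout, $\psi$ ranges over the convex Gerstewitz functions and $\chi$ over the concave ones. Both classes contain $\Lambda$, and the subgradients of $\psi$ and supergradients of $\chi$ lie in $\Lambda$. Put
$$A_\psi=\bigcup_{y\in Y}\ \operatorname*{arg\,min}_{F(X,y)}\psi,\qquad B_\chi=\bigcup_{x\in X}\ \operatorname*{arg\,max}_{F(x,Y)}\chi .\tag{2.1}$$
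These are nonempty compact subsets of $\bigcup_y\operatorname{Min}_wF(X,y)$ and $\bigcup_x\operatorname{Max}_wF(x,Y)$, the two sets compared in [8–12].

**Definition 2.3.** A lower set $S$ is *admissible* if one of the following holds:

(a) $S$ is convex;

(b) $Z\setminus S$ is convex;

(c) $S=\pi^{-1}(S')$ for a linear surjection $\pi:Z\to\mathbb R^2$ and a set $S'\subset\mathbb R^2$.

A utility is *admissible* if every set $\{\varphi\le c\}$ other than $\emptyset$ and $Z$ is admissible. For $n=2$, every utility is admissible.

We shall use four classical results.

**Theorem 2.4** (see [1, 2]). *A continuous $g:X\times Y\to\mathbb R$ satisfies $\min_x\max_yg=\max_y\min_xg$ in each of the following cases:*

(a) *$X,Y$ are convex, and $g$ is quasi-convex in $x$ and quasi-concave in $y$;*

(b) *for all $x_1,x_2,y_1,y_2$ and $\lambda\in[0,1]$, there are $x',y'$ with*
$$g(x',\cdot)\le\lambda g(x_1,\cdot)+(1-\lambda)g(x_2,\cdot),\qquad g(\cdot,y')\ge\lambda g(\cdot,y_1)+(1-\lambda)g(\cdot,y_2).\tag{2.2}$$

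**Theorem 2.5** (see [15]). *Let $T$ be compact Hausdorff and $K$ a convex subset of a Hausdorff topological vector space. If $\Sigma:T\rightrightarrows K$ has nonempty convex values and open fibers, then it has a continuous selection. If also $T=K$, then it has a fixed point.*

**Theorem 2.6** (Hex theorem, see [16]). *Divide a rectangle into $m\times m$ equal cells and draw the rising diagonal of each cell. For every coloring of the vertices with two colors, a path of the first color joins the left and right sides, or a path of the second color joins the bottom and top.*

**Theorem 2.7** (Sacksteder [17], Hartman and Nirenberg [18]). *Let $M\subset\mathbb R^n$, $n\ge3$, be a complete connected $C^\infty$ hypersurface with nonnegative sectional curvatures. If they are not all zero, then $M$ is the boundary of a convex set with nonempty interior. If they are all zero, then $M$ is invariant under translations by an $(n-2)$-dimensional subspace.*

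## 3. Cone-Convexities

For $\xi\in\Lambda$ put $h_F(\xi)=\max_y\min\xi F(X,y)$. This function is continuous. Since every $F(x,Y)$ meets every $F(X,y)$, we have
$$\min\xi F(X,y)\le h_F(\xi)\le\max\xi F(x,Y)\qquad\text{for all }x,y.\tag{3.1}$$

**Definition 3.1.** We consider the following conditions on $F$.

(H1) All the sets $F(X,y)+C$ and $F(x,Y)-C$ are convex.

(H2) For every $\varepsilon>0$ there are continuous maps $x_\varepsilon:\Lambda\to X$ and $y_\varepsilon:\Lambda\to Y$ with
$$\max\xi F(x_\varepsilon(\xi),Y)\le\min\xi F(X,y_\varepsilon(\xi))+\varepsilon\qquad\text{for all }\xi\in\Lambda.$$

**Definition 3.2** (see [12]). A mapping $P:X\rightrightarrows Z$ is

(a) *below-$C$-convex-like* if each set $\lambda P(x_1)+(1-\lambda)P(x_2)$, $\lambda\in[0,1]$, is contained in some $P(x')+C$;

(b) *above-naturally $C$-quasi-convex* if $X$ is convex and $P(x)\subset\operatorname{co}\big(P(x_1)\cup P(x_2)\big)-C$ whenever $x\in[x_1,x_2]$.

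**Proposition 3.3.** (a) *If all $F(\cdot,y)$ and $-F(x,\cdot)$ are below-$C$-convex-like, then* (H1) *holds.*

(b) *If all $F(\cdot,y)$ and $-F(x,\cdot)$ are above-naturally $C$-quasi-convex and*
$$\max_y\min\xi F(X,y)=\min_x\max\xi F(x,Y)\qquad\text{for all }\xi\in\Lambda,\tag{3.2}$$
*then* (H2) *holds.*

*Proof.* Part (a) is immediate. In (b), $\max\xi F(x,Y)$ is quasi-convex in $x$ and $\min\xi F(X,y)$ is quasi-concave in $y$. Hence the mappings
$$\xi\mapsto\{x:\max\xi F(x,Y)<h_F(\xi)+\varepsilon/2\},\qquad \xi\mapsto\{y:\min\xi F(X,y)>h_F(\xi)-\varepsilon/2\}$$
have convex values and open fibers. Their values are nonempty by (3.2), so Theorem 2.5 applies. □

*Remark 3.4.* For set-valued mappings, (3.2) does not follow from cone-convexity, as the constant mapping $F\equiv[0,e]$ shows. The scalar version $F\equiv[0,1]$ shows that [12, Theorem 4.1] needs an additional hypothesis. We use no theorem of [12].

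We call $f$ a *natural game* if $X,Y$ are convex and, for each $\xi\in\Lambda$, the function $\xi f$ is quasi-convex in $x$ and quasi-concave in $y$. This is the case when $f(\cdot,y)$ and $-f(x,\cdot)$ are $C$-convex, properly $C$-quasi-convex, or naturally $C$-quasi-convex [9, 12]. In particular, it includes *matrix games*, in which $X,Y$ are simplices and $f$ is bi-affine.

**Proposition 3.5.** *Every natural game satisfies* (H1) *and* (H2).

*Proof.* Theorem 2.4 gives (3.2), and the proof of Proposition 3.3(b) gives (H2). Let $z\in\operatorname{co}f(X,y)+C$. Then $\min_x\xi(f(x,y)-z)\le0$ for every $\xi\in\Lambda$. By Theorem 2.4 on $X\times\Lambda$, a single $x$ works for all $\xi$, so $z\in f(x,y)+C$. Thus $f(X,y)+C$ is convex. The other half of (H1) is symmetric. □

The next result needs no linear structure.

**Proposition 3.6.** *Suppose that $f$ satisfies* (2.2) *in the order of $Z$, and identify strategies that have the same payoff function. Then* (H1) *and* (H2) *hold.*

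*Proof.* Condition (H1) is immediate. After the identification, $y\mapsto f(\cdot,y)$ embeds $Y$ in the Banach space $C(X,Z)$. Likewise $X$ is a compact metric space, with a dense sequence $(x_j)$. Choose a basis $\xi_1,\dots,\xi_n\in\Lambda$ of $Z^*$ and put
$$\omega(z)=\sum_{i=1}^n\exp\xi_i(z).\tag{3.3}$$
This function is strictly convex, and $\omega(z)<\omega(z')$ whenever $z\le z'$ and $z\ne z'$.

The closed convex hull $M$ of $Y$ in $C(X,Z)$ is compact. The functions lying below some element of $Y$ form a closed convex set, which therefore contains $M$. On $M$, the functional $\Omega(g)=\sum_j2^{-j}\omega(-g(x_j))$ is positive, continuous, strictly convex, and strictly decreasing. Hence, for $\delta>0$,
$$g\mapsto\min_x\xi(g(x))-\delta\,\Omega(g)$$
has a unique maximizer on $M$, which depends continuously on $\xi$. By strict monotonicity this maximizer is an element $y(\xi)$ of $Y$, and
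$$\min\xi f(X,y(\xi))\ge h_f(\xi)-\delta\max_M\Omega .$$
The symmetric construction in $X$, together with Theorem 2.4(b), gives (H2). □

Condition (H2) enters through the following lemma. Its proof is the Gale–Nikaido–Debreu argument [19].

**Lemma 3.7.** *Let $F$ on $X\times Y$ and $F'$ on $X'\times Y'$ satisfy* (H2), *with $h_F\le h_{F'}$. If $b(x)\in F(x,Y)$ and $a(y')\in F'(X',y')$ are continuous selections, then $b(x)\le a(y')$ for some $x,y'$.*

*Proof.* Put $d(\xi)=a(y'_\varepsilon(\xi))-b(x_\varepsilon(\xi))$. By (H2) and (3.1),
$$\xi(d(\xi))\ge(h_{F'}(\xi)-\varepsilon)-(h_F(\xi)+\varepsilon)\ge-2\varepsilon.$$
Identify $Z^*$ with $Z$. By Brouwer's theorem, the map sending $\xi$ to the nearest point of $\Lambda$ to $\xi-d(\xi)$ has a fixed point $\xi$. There $\eta(d(\xi))\ge\xi(d(\xi))$ for all $\eta\in\Lambda$, so $d(\xi)+2\varepsilon e\in C$. Let $\varepsilon\to0$ and use the compactness of $a(Y')-b(X)$. □

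## 4. Minimax Theorems for Vector-Valued and Set-Valued Mappings

Let $Q=[-1,1]\times[-R,R]$, with coordinates $(p,s)$. A *rising curve* is the image of a path from $(-1,-R)$ to $(1,R)$ along which both coordinates are nondecreasing. A *falling curve* is the reflection of a rising curve under $p\mapsto-p$. Every rising curve meets every falling curve. When a rising curve is parametrized by $p+s$, both coordinates are $1$-Lipschitz, so both families are compact in the Hausdorff metric.

The Hex theorem gives paths of arbitrary shape. We straighten them by the uncrossing argument that Bienstock and Seymour [20] used for graph searching.

**Lemma 4.1.** *Let $G(p,s)=ps+h(p)-u(s)$ on $Q$, where $h$ is $R$-Lipschitz and $u$ is $1$-Lipschitz. For every $c\in\mathbb R$, there is a falling curve on which $G\le c$ or a rising curve on which $G\ge c$.*

*Proof.* By the Lipschitz bounds, $G(1,\cdot)$ and $G(\cdot,R)$ are nondecreasing, while $G(-1,\cdot)$ and $G(\cdot,-R)$ are nonincreasing. Take a grid whose cells have sides at most $\delta$, and color its vertices according to whether $G<c$ or $G\ge c$.

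Suppose first that a path with $G\ge c$ joins the bottom and top. Extend it along these two sides to $(-1,-R)$ and $(1,R)$. By the monotonicity just noted, we obtain points of $Q$ with
$$q_0=(-1,-R),\quad q_m=(1,R),\quad G(q_j)\ge c,\quad q_j\preceq q_{j-1}+(\delta,\delta),\tag{4.1}$$
where $\preceq$ is the coordinatewise order. Keep $m$ fixed. Among all sequences in $Q$ satisfying (4.1), take one that maximizes $\sum_jG(q_j)$ and, subject to this, minimizes the sum of all coordinates.

Fix $j\in\{1,\dots,m\}$, and let $q^\vee$ and $q^\wedge$ be the coordinatewise maximum and minimum of $q_{j-1},q_j$. The form of $G$ gives
$$G(q^\vee)+G(q^\wedge)\ge G(q_{j-1})+G(q_j).\tag{4.2}$$
Replacing $q_j$ by $q^\vee$ preserves the endpoints and all the step inequalities in (4.1). By maximality, $G(q^\vee)\le G(q_j)$, and so $G(q^\wedge)\ge G(q_{j-1})$ by (4.2). Replacing $q_{j-1}$ by $q^\wedge$ therefore preserves all of (4.1) and does not decrease $\sum_jG(q_j)$. By minimality, $q^\wedge=q_{j-1}$, that is, $q_{j-1}\preceq q_j$. The polygonal line through the $q_j$ is thus a rising curve on which $G\ge c-(2R+2)\delta$.

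Otherwise, by Theorem 2.6, a path with $G<c$ joins the left and right sides. It extends along them to $(-1,R)$ and $(1,-R)$ with $G<c$. Apply the preceding argument to the reflected path, the level $-c$, and the function
$$-G(-p,s)=ps-h(-p)+u(s).$$
This gives a falling curve on which $G\le c+(2R+2)\delta$.

One of the two cases occurs for arbitrarily small $\delta$, and compactness finishes the proof. □

When $n=2$, choose linear coordinates $(s,t)$ in which
$$e=(0,1),\qquad C=\{(s,t):t\ge|s|\}.\tag{4.3}$$
Then $\Lambda$ consists of the functionals $\xi_p(s,t)=t-ps$ with $|p|\le1$. Choose $R>0$ with $|s|\le R$ on $F(X\times Y)$. The function $h(p)=h_F(\xi_p)$ is $R$-Lipschitz.

**Theorem 4.2.** *Let $n=2$, let $F$ satisfy* (H1), *and let $\varphi$ be any utility. Put $\Phi(p,s)=\varphi(s,ps+h(p))$. Then*
$$v:=\min_{\Gamma\ \mathrm{falling}}\ \max_\Gamma\Phi=\max_{\Gamma\ \mathrm{rising}}\ \min_\Gamma\Phi,\tag{4.4}$$
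*and there are a convex Gerstewitz function $\psi$ and a concave Gerstewitz function $\chi$ such that*
$$\max\varphi(A_\psi)\le v\le\min\varphi(B_\chi).\tag{4.5}$$

*Proof.* The extrema in (4.4) are attained by compactness. The right side is at most $v$, because rising and falling curves meet.

Let $c<v$. We claim that $\Phi>c$ on some rising curve. This is clear if $\{\varphi\le c\}$ is empty. Otherwise that set is a lower set, so it equals $\{t\le u(s)\}$ for a $1$-Lipschitz function $u$. With $G$ as in Lemma 4.1, we have $G>0$ exactly where $\Phi>c$. Hence $\max_\Gamma G>0$ for every falling curve $\Gamma$. By compactness these maxima all exceed some $\varepsilon>0$. Lemma 4.1 now gives a rising curve on which $G\ge\varepsilon$, proving the claim. Letting $c\uparrow v$ proves (4.4).

Let $\Gamma$ be a falling curve on which $\Phi\le v$. Define $p_\Gamma(s)=\max\{p:(p,s)\in\Gamma\}$ for $|s|\le R$, and extend it by $1$ for $s<-R$ and by $-1$ for $s>R$. The function $\gamma(s)=\int_0^sp_\Gamma$ is concave and $1$-Lipschitz. Its superdifferential at $s\in[-R,R]$ is $\{p:(p,s)\in\Gamma\}$. Thus
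$$\psi(s,t)=t-\gamma(s)$$
is a convex Gerstewitz function, and for $|s|\le R$ its subgradients at $(s,t)$ are the $\xi_p$ with $(p,s)\in\Gamma$.

Let $z=(s,t)$ minimize $\psi$ on $F(X,y)$. It then minimizes $\psi$ on the convex set $F(X,y)+C$. By the optimality condition for a finite convex function, some subgradient $\xi_p$ of $\psi$ at $z$ also attains its minimum over that set at $z$. By (3.1),
$$t-ps=\min\xi_pF(X,y)\le h(p).$$
Since $(p,s)\in\Gamma$, it follows that $\varphi(z)\le\Phi(p,s)\le v$.

In the same way, a rising curve on which $\Phi\ge v$ is the graph over $[-R,R]$ of the subdifferential of a convex $1$-Lipschitz function $\tilde\gamma$. Put $\chi(s,t)=t-\tilde\gamma(s)$. A maximizer $z=(s,t)$ of $\chi$ on $F(x,Y)$ satisfies $t-ps=\max\xi_pF(x,Y)\ge h(p)$ for some $(p,s)$ on this curve. Hence $\varphi(z)\ge v$. □

We return to arbitrary $n$.

**Theorem 4.3.** *Let $F$ satisfy* (H1), *and let $S$ be an admissible lower set. Then $A_\psi\subset S$ for some $\psi$, or $B_\chi\cap S=\emptyset$ for some $\chi$.*

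*Proof.* We follow the cases of Definition 2.3. The first two use the separation argument familiar from [3].

(a) Let $S$ be convex. If every $F(X,y)$ meets $S$, take $\psi=\rho_S$. Otherwise some $F(X,y_0)+C$ misses $S$, and so does its compact convex subset $\operatorname{co}F(X,y_0)$. There is a linear $\xi$ with $\sup\xi(S)<\min\xi F(X,y_0)$. Since $S-C\subset S$, we may take $\xi\in\Lambda$. By (3.1), $B_\xi\cap S=\emptyset$.

(b) Let $Z\setminus S$ be convex. If no $F(x,Y)$ is contained in $S$, take $\chi=\rho_S$. Otherwise some convex set $F(x_0,Y)-C$ misses the open convex set $Z\setminus S$. There is then $\xi\in\Lambda$ with $\xi>\max\xi F(x_0,Y)$ on $Z\setminus S$. By (3.1), $A_\xi\subset S$.

(c) Let $S=\pi^{-1}(S')$, and put $C'=\operatorname{cl}\pi(C)$. Then $\pi e\in\operatorname{int}C'$, the set $S'$ is closed, and $S'-C'\subset S'$. If $C'$ contains a line, it contains a half-plane. In that case $S'$ is a half-plane and (a) applies. Otherwise $C'$ is pointed, and $\pi F$ satisfies (H1) for $C'$. Apply Theorem 4.2 to $\pi F$ and the utility $\rho_{S'}$, obtaining $v,\psi',\chi'$. If $v\le0$, take $\psi=\psi'\circ\pi$. If $v>0$, take $\chi=\chi'\circ\pi$. □

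In the next theorem, $a$ ranges over the continuous selections of $y\mapsto\operatorname{Min}F(X,y)$, and $b$ over those of $x\mapsto\operatorname{Max}F(x,Y)$.

**Theorem 4.4.** *Let $F$ satisfy* (H1), *and let $\varphi$ be an admissible utility. Then*
$$\inf_a\max_y\varphi(a(y))\ \le\ \inf_\psi\max\varphi(A_\psi)\ \le\ \sup_\chi\min\varphi(B_\chi)\ \le\ \sup_b\min_x\varphi(b(x)).\tag{4.6}$$
*If $F$ also satisfies* (H2), *then the four numbers are equal. Their common value $v(F,\varphi)$ depends on $F$ only through $h_F$, and is nondecreasing in $h_F$. For $n=2$ it is given by* (4.4).

*Proof.* Fix $\psi$ and $\delta>0$, and let $\omega$ be as in (3.3). A minimizer $a_\delta(y)$ of $\psi+\delta\omega$ on $F(X,y)$ lies in $\operatorname{Min}F(X,y)$. It also minimizes this strictly convex function on the convex set $F(X,y)+C$. It is therefore unique, and hence continuous in $y$. Moreover,
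$$\psi(a_\delta(y))\le\min\psi(F(X,y))+\delta\max\omega(F(X\times Y)).$$
If $\delta_k\to0$ and $y_k\in Y$, every cluster point $(y,z)$ of $(y_k,a_{\delta_k}(y_k))$ consequently has $z\in A_\psi$. Thus
$$\limsup_{\delta\to0}\ \max_y\varphi(a_\delta(y))\le\max\varphi(A_\psi).$$
This proves the first inequality. The third is symmetric.

If the second inequality fails, choose $c$ strictly between its two sides. Then $S=\{\varphi\le c\}$ meets every $B_\chi$ and contains no $A_\psi$. In particular $\emptyset\ne S\ne Z$, and we have a contradiction to Theorem 4.3.

Under (H2), Lemma 3.7 with $F'=F$ shows that the last number in (4.6) is at most the first. The same lemma gives $v(F,\varphi)\le v(F',\varphi)$ whenever $h_F\le h_{F'}$. The final assertion follows from (4.5). □

Theorem 4.4 applies to set-valued mappings satisfying both parts of Proposition 3.3, and to the convex-like payoffs of Proposition 3.6. With linear structure, it becomes a statement about strategies. Denote the left and right sides of (1.1) by $V^+(f,\varphi)$ and $V^-(f,\varphi)$.

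**Theorem 4.5.** *Let $f$ be a natural game and $\varphi$ an admissible utility. Then*
$$V^+(f,\varphi)=V^-(f,\varphi)=v(f,\varphi).$$
*In particular, for $n=2$ the equality* (1.1) *holds for every natural game and every utility.*

*Proof.* Proposition 3.5 gives (H1) and (H2). Lemma 3.7, applied to the selections $f(\sigma(y),y)$ and $f(x,\tau(x))$, gives $V^-\le V^+$. This step is valid for every utility.

Let $a$ be a selection as in Theorem 4.4, and let $\varepsilon>0$. The mapping
$$y\mapsto\{x:\xi(f(x,y))<\xi(a(y))+\varepsilon\ \text{ for all }\xi\in\Lambda\}$$
has nonempty convex values and, since $\Lambda$ is compact, open fibers. Theorem 2.5 gives a continuous $\sigma$ with $f(\sigma(y),y)\le a(y)+\varepsilon e$. Letting $\varepsilon\to0$ and varying $a$ yields $V^+\le v(f,\varphi)$. Symmetrically, $V^-\ge v(f,\varphi)$. □

The next two examples use the coordinates (4.3). The first shows that the value can differ from both classical quantities. The second shows that the convexity assumption on $f$ cannot be weakened to $C$-quasi-convexity in the sense of [12, Definition 3.1(c)].

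*Example 4.6.* Let $X=Y=[-\pi,\pi]$, $f(x,y)=(x+y,0)$, and $\varphi(s,t)=t+\sin s$. Then
$$\max_y\min_x\varphi(f)=-1,\qquad\min_x\max_y\varphi(f)=1,\qquad V^+=V^-=0.$$
The replies $\sigma(y)=-y$ and $\tau(x)=-x$ are optimal. They are the best replies for $\psi=t+|s|$ and $\chi=t-|s|$.

*Example 4.7.* On $[-1,1]^2$ put
$$g(x,y)=\tfrac1{32}-(x-T(y))^2,\qquad T(y)=2y^3-y.$$
For all continuous $\sigma,\tau:[-1,1]\to[-1,1]$,
$$\max_yg(\sigma(y),y)=\tfrac1{32},\qquad\min_xg(x,\tau(x))\le-\tfrac1{32}.\tag{4.7}$$
The first relation holds because $T(\pm1)=\pm1$, so that $\sigma-T$ has a zero.

If the second fails, then $|x-T(\tau(x))|<1/4$ for all $x$. Since $T>-1/2$ on $[-1/2,1]$ and $T$ is odd, we get $\tau(-1)<-1/2$ and $\tau(1)>1/2$. If $\tau(0)\ge0$, then $\tau(x)=-1/2$ for some $x\le0$. If $\tau(0)<0$, then $\tau(x)=1/2$ for some $x\ge0$. Both are impossible, because $T(\mp1/2)=\pm1/4$.

Now let $f=(x+y,\eta g)$ with $\eta>0$ small. Both $t+s$ and $t-s$, composed with $f$, are strictly monotone in each variable. Hence all the sets $\{x:f(x,y)\le z\}$ and $\{y:f(x,y)\ge z\}$ are convex. By (4.7), equality (1.1) fails even for $\varphi(s,t)=t$.

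Theorem 4.5 also gives a scalar minimax theorem for functions that need be neither quasi-convex nor quasi-concave.

**Corollary 4.8.** *Let $X,Y$ be convex. Let $k,\ell:X\times Y\to\mathbb R$ be continuous, with $k$ convex-concave and $\ell$ bi-affine. For every continuous $\theta:\mathbb R\to\mathbb R$, the function $K=k+\theta\circ\ell$ satisfies*
$$\inf_{\sigma\in C(Y,X)}\max_yK(\sigma(y),y)=\sup_{\tau\in C(X,Y)}\min_xK(x,\tau(x)).$$

*Proof.* By uniform approximation on $\ell(X\times Y)$, we may assume that $\theta$ is $L$-Lipschitz with $L>0$. Apply Theorem 4.5 to $f=(L\ell,k)$ and $\varphi(s,t)=t+\theta(s/L)$. □

We now show that, among smooth utilities without critical points, the three cases of Definition 2.3 are the only ones in which the theorem holds.

**Theorem 4.9.** *Let $\varphi$ be a $C^\infty$ utility with $D\varphi\neq0$ everywhere. The following conditions are equivalent:*

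(i) *equality* (1.1) *holds for every natural game;*

(ii) *equality* (1.1) *holds for every matrix game;*

(iii) *at each $z$, the restriction of $D^2\varphi(z)$ to $\ker D\varphi(z)$ is positive semidefinite or negative semidefinite;*

(iv) *$\varphi$ is admissible.*

*Proof.* Theorem 4.5 gives (iv)⇒(i), and (i)⇒(ii) is trivial.

Write $Z=E\oplus\mathbb Re$. Since $D\varphi\in C^*\setminus\{0\}$, we have $D\varphi(e)>0$. For each value $c$ of $\varphi$, the set $S=\{\varphi\le c\}$ is therefore a lower set. It has the form $\{s+te:t\le u(s)\}$ with $u=-\rho_S|_E$, and $\{\varphi=c\}$ is the graph of $u$. By the implicit function theorem, $u$ is smooth and
$$D\varphi(e)\,D^2u(w,w)=-D^2\varphi(\hat w,\hat w),\qquad\hat w=w+Du(w)e.\tag{4.8}$$
As $w$ runs over $E$, the vector $\hat w$ runs over $\ker D\varphi$.

(iii)⇒(iv). We may assume $n\ge3$. The graph of $u$ is a complete connected hypersurface. By (4.8) its second fundamental form is semidefinite at each point, so its sectional curvatures are nonnegative by the Gauss equation. By Theorem 2.7, either one side of the graph is convex, or the graph, and with it $S$, is invariant under an $(n-2)$-dimensional subspace. Thus $S$ is admissible.

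(ii)⇒(iii). Suppose that (iii) fails at a point of level $c$. By (4.8) there are $s_0,w_1,w_2\in E$ with
$$D^2u(s_0)(w_1,w_1)>0>D^2u(s_0)(w_2,w_2).$$
Put $s(x,y)=s_0+xw_1+yw_2$. After shortening $w_1$ and $w_2$, the function $U=u\circ s$ satisfies $U_{xx}>0>U_{yy}$ on $[-1,1]^2$. Let $g$ be as in Example 4.7. For small $\eta>0$, the function $U+\eta g$ is still convex-concave, so
$$f_0(x,y)=s(x,y)+\big(U(x,y)+\eta g(x,y)\big)e$$
is $C$-convex in $x$ and $C$-concave in $y$. The function $\varphi(f_0)-c$ has the sign of $g$. By (4.7) and compactness, there is $\kappa>0$ with
$$V^+(f_0,\varphi)\ge c+2\kappa,\qquad V^-(f_0,\varphi)\le c-2\kappa.$$

It remains to pass to a matrix game. Take a grid $-1=r_0<\dots<r_m=1$ and the simplex $\Delta$ of probability vectors on it. Define
$$f(\lambda,\mu)=\sum_{i,j}\lambda_i\mu_jf_0(r_i,r_j).$$
Let $\iota:[-1,1]\to\Delta$ be the piecewise affine map sending $r_i$ to the $i$th vertex. Given a continuous $\sigma:\Delta\to\Delta$, put $\lambda(y)=\sigma(\iota(y))$ and $\sigma_0(y)=\sum_i\lambda_i(y)r_i$. For any $\varepsilon>0$, a sufficiently fine grid, chosen independently of $\sigma$, gives
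$$f_0(\sigma_0(y),y)\le\sum_i\lambda_i(y)f_0(r_i,y)\le f\big(\sigma(\iota(y)),\iota(y)\big)+\varepsilon e.$$
Since $\varphi$ is uniformly continuous on bounded sets, a small $\varepsilon$ yields $V^+(f,\varphi)\ge c+\kappa$. Symmetrically, $V^-(f,\varphi)\le c-\kappa$. This contradicts (ii). □

For instance, with the componentwise order, (1.1) holds in every natural game for $\varphi(z)=z_1+z_2+z_3+\sin z_1$. It fails in some matrix game for $\varphi(z)=z_1+z_2+z_3+\sin z_1+\sin z_2$.

We do not classify nonsmooth utilities for $n\ge3$. The next example, in which a majority of three criteria decides, shows that (i)⇒(iv) can fail for them.

*Example 4.10.* Let $C=\mathbb R^3_+$ and $e=(1,1,1)$, and let $\varphi(z)$ be the median of $z_1,z_2,z_3$. Neither $\{\varphi\le0\}$ nor its complement is convex, and this set is invariant along no line. So $\varphi$ is not admissible. Nevertheless (1.1) holds for every natural game $f=(f_1,f_2,f_3)$.

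Here $\Lambda$ is a triangle with sides $\Lambda_i=\{\xi_i=0\}$. We use the Y theorem [21]: for every two-coloring of a regular triangular grid on $\Lambda$, some connected monochromatic subgraph meets all three sides. By planarity, two disjoint connected polygonal subsets of $\Lambda$ cannot both meet all three sides.

Suppose that $V^-<c<V^+$, and color a fine grid according to whether $h_f\le c$. Exchanging the players and changing signs if necessary, we obtain a connected subgraph $N$ that meets all three sides and on which $h_f<c'$ for some $c'<V^+$. Translate $f$ so that $c'=0$. Each component of $\Lambda\setminus N$ misses a side. Hence $\Lambda\setminus N$ is a disjoint union of relatively open sets $D_1,D_2,D_3$ with $D_i\cap\Lambda_i=\emptyset$.

The mapping $P(y)=\{\xi:\min\xi f(X,y)\ge0\}$ has closed graph and convex values, and its values miss $N$. So the sets $Y_i=\{y:P(y)\cap D_i\ne\emptyset\}$ are compact and disjoint. If $y\in Y_i$, then $P(y)$ misses $\Lambda_i$, and Theorem 2.4 on $X\times\Lambda_i$ gives an $x$ with $f_j(x,y)<0$ for both $j\ne i$. This property persists on disjoint open sets $W_i\supset Y_i$. If $y$ lies in no $Y_i$, then $P(y)=\emptyset$, and some $x$ makes all three coordinates negative.

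Let $\Sigma(y)=\{x:f_j(x,y)<0\text{ for }j\ne i\}$ on $W_i$, and $\Sigma(y)=\{x:f_j(x,y)<0\text{ for all }j\}$ elsewhere. This mapping has nonempty convex values and open fibers. A continuous selection gives $V^+\le0$, a contradiction. Since $V^-\le V^+$ always holds, (1.1) follows.

*Remark 4.11.* Functions of the form $G$ in Lemma 4.1 occur as generating functions for the variational solutions of Hamilton–Jacobi equations due to Chaperon, Sikorav, and Viterbo (see [22]). There a critical value is selected by means of arbitrary cycles. Here it is essential that monotone curves suffice, since these produce convex scalarizations and single-valued replies. Committing to an objective different from one's own is the idea of strategic delegation [23].

## 5. Saddle Points

**Definition 5.1** (see [9, 12]). A point $(\bar x,\bar y)$ is a *weak $C$-saddle point* of $f$ if
$$f(\bar x,\bar y)\in\operatorname{Min}_wf(X,\bar y)\cap\operatorname{Max}_wf(\bar x,Y).$$
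We call $(\bar x,\bar y)$ a *$(\psi,\chi)$-equilibrium* if $\bar x$ minimizes $\psi(f(\cdot,\bar y))$ and $\bar y$ maximizes $\chi(f(\bar x,\cdot))$.

Every $(\psi,\chi)$-equilibrium is a weak $C$-saddle point.

**Theorem 5.2.** *Let $f$ be a natural game, $\varphi$ an admissible utility, and $v=v(f,\varphi)$. Then:*

(a) *$f$ has a weak $C$-saddle point with $\varphi(f(\bar x,\bar y))=v$;*

(b) *if $n=2$, then every pair $\psi,\chi$ satisfying* (4.5) *has an equilibrium, and all its equilibria have utility $v$.*

*Proof.* Each $\psi$ is a supremum of functions $\xi+\text{const}$ with $\xi\in\Lambda$, so $\psi\circ f$ is quasi-convex in $x$. Likewise $\chi\circ f$ is quasi-concave in $y$. For $\varepsilon>0$, Theorem 2.5 gives a fixed point of
$$(x,y)\mapsto\{x':\psi(f(x',y))<\min\psi(f(X,y))+\varepsilon\}\times\{y':\chi(f(x,y'))>\max\chi(f(x,Y))-\varepsilon\}.$$
A cluster point as $\varepsilon\to0$ is a $(\psi,\chi)$-equilibrium. The payoff of any such equilibrium lies in $A_\psi\cap B_\chi$, so
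$$\min\varphi(B_\chi)\le\varphi(f(\bar x,\bar y))\le\max\varphi(A_\psi).\tag{5.1}$$
This proves (b). By Theorem 4.4, both bounds in (5.1) can be brought arbitrarily close to $v$. The weak $C$-saddle points form a closed subset of $X\times Y$, and (a) follows by compactness. □

*Remark 5.3.* Cone saddle points are in general not interchangeable and carry no worst-case guarantee [13]. With two criteria, both properties hold at the level of scalarizations. An optimal $\psi$ or $\chi$ guarantees $v$ against every action of the opponent, and any optimal $\psi$ may be paired with any optimal $\chi$.
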